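# Sharp Worst-Case Rates for the Hit and Run Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a probability density on $R^k$, $k\ge2$. Diaconis and Freedman showed that the hit and run process converges to $f$, that convergence can be arbitrarily slow, and that it is uniformly geometric if $f$ is bounded with compact support. We give an explicit rate for every density, computed from tail bounds on $\|X\|$ and $f(X)$, where $X$ has density $f$. The rate holds in variation distance, both on average over a stationary start and for almost every starting point with $f>0$. For the averaged distance it is attained, up to constants in size and time scale, by a density obeying the same tail bounds. When the support is compact, membership in the Lorentz space $L^{k,1}$ already gives uniform ergodicity, and membership in weak $L^k$ gives a spectral gap. Both size conditions are sharp. Constants depend on the dimension.

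## 1. Introduction

This paper determines how slowly the hit and run process can converge, given only how far out the target reaches and how high it rises. The setting is as follows.

(1) $k\ge2$; $f$ is a Borel function from $R^k$ to $[0,\infty)$ with integral 1; and $\phi(dx)=f(x)\,dx$.

The kernel $Q_x(dy)$ produces $y$ from $x$ in this way:

(i) Draw a line through $x$, with uniformly distributed direction.

(ii) If the integral of $f$ along the line is positive and finite, draw $y$ from the normalized restriction of $f$ to the line.

(iii) If not, put $y=x$.

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for variation distance, $|A|$ for Lebesgue measure, and $s_k$ for the area of the unit sphere in $R^k$. All sets and functions are Borel. Put
$$\beta_n=\int\|Q_x^n-\phi\|\,\phi(dx).$$

Diaconis and Freedman (1998) prove that $\|Q^n_x-\phi\|\to0$ for almost all $x$, with no rate. They get a geometric rate, uniform on the support, when $f$ is bounded and the support is compact. To get a rate in general, take real sequences $\sqrt k\le r_1\le r_2\le\cdots$ and $1\le\lambda_1\le\lambda_2\le\cdots$ such that
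$$\phi\{x:\|x\|>r_j\ \text{ or }\ f(x)>\lambda_j\}\le2^{-j}\qquad\text{for }j=1,2,\ldots.\tag{2}$$
Every density has such sequences. Define
$$w_j=(r_j\lambda_j)^{1-1/k}\,2^{-j/k},\qquad T_j=r_j^{k-1}(1+w_j),\qquad\rho(t)=\sup_{j\ge1}\,2^{-j}e^{-t/T_j}.\tag{3}$$
The function $\rho$ decreases to 0.

To see where (3) comes from, picture a needle of mass $2^{-j}$ and density $\lambda_j$, at distance $r_j$ from the bulk of the distribution and pointing at it. About one line in $r_j^{k-1}$ leads from the needle to the bulk. On that line the needle has weight about $w_j$, and the bulk has weight about 1. So escape takes about $T_j$ steps. The first two theorems say that nothing worse can happen.

**Theorem 1.** Assume (1) and (2). There are positive finite constants $c$ and $C$, depending only on $k$, $r_{10}$ and $\lambda_{10}$, such that

(a) $\beta_n\le C\rho(cn)$ for all $n$;

(b) for $\phi$-almost all $x$, $\|Q^n_x-\phi\|\le C\rho(cn)$ for all sufficiently large $n$.

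**Theorem 2.** Given any two sequences as above, there is an $f$ satisfying (1) and (2) with $\beta_n\ge c\rho(Cn)$ for all $n$. Here $c$ and $C$ are positive, finite, and depend only on $k$.

Part (b) of Theorem 1 covers Lebesgue-almost all points with $f>0$. It can fail at points with $f=0$ (Example 1). For power laws, the theorems give the exact worst-case exponent.

**Corollary 1.** Assume (1). Let $0<\alpha\le\infty$ and $1<p\le\infty$. Suppose $\phi\{\|x\|>r\}=O(r^{-\alpha})$ and $\phi\{f>t\}=O(t^{1-p})$; the latter holds if $f\in L^p$. Read $\alpha=\infty$ as compact support and $p=\infty$ as boundedness. If $\alpha=\infty$, suppose $p<k$. Define $\gamma$ by
$$\frac1\gamma=\frac{k-1}{\alpha}+\frac1k\Big(\frac{k-1}{\alpha}+\frac{k-1}{p-1}-1\Big)^+ .$$
Then $\beta_n=O(n^{-\gamma})$, and $\|Q_x^n-\phi\|=O(n^{-\gamma})$ for $\phi$-almost all $x$. For some $f$ meeting these conditions, $\liminf n^\gamma\beta_n>0$, and $\limsup n^\gamma\|Q_x^n-\phi\|>0$ for $\phi$-almost all $x$.

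For instance, compact support and $p<k$ give $\gamma=k(p-1)/(k-p)$. Bounded densities give $\gamma=\alpha/(k-1)$ when $\alpha\ge k-1$, and $\gamma=k\alpha/(k^2-1-\alpha)$ when $\alpha\le k-1$.

The other two theorems identify what boundedness should be replaced by when the support is compact. For $g\ge0$, the norm in the Lorentz space $L^{k,1}$ is, up to normalization,
$$N(g)=\int_0^\infty|\{g>t\}|^{1/k}\,dt .$$
It is finite if $g$ has compact support and lies in $L^p$ for some $p>k$.

**Theorem 3.** Assume (1).

(a) Suppose $f$ vanishes off a compact set $K$ of diameter $D$, and $H=N(f)^{k/(k-1)}<\infty$. Then
$$\sup_{x\in K}\|Q_x^n-\phi\|\le\Big(1-\frac1{8s_kD^kH}\Big)^n .$$

(b) Suppose $f$ has compact support, is a nonincreasing function of $\|x\|$ for $x\ne0$, and has $N(f)=\infty$. Then for each $n$, $\|Q^n_x-\phi\|\to1$ as $x\to0$.

In (a), $H\le\sup f$ by Lemma 1 below. By (b), a compactly supported density and all its compactly supported rearrangements give uniformly ergodic chains if and only if $N(f)<\infty$.

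**Theorem 4.** Assume (1).

(a) Suppose $f$ vanishes off a compact set of diameter $D$, and lies in weak $L^k$, in the form $\phi\{f\ge t\}\le(H/t)^{k-1}$ for all $t>0$. Then the spectral gap of $Q$ on $L^2(\phi)$ is at least $1/(512\,s_kD^kH)$.

(b) Fix the sequences in (2). If $T_j$ is bounded, then (a) applies to every $f$ satisfying (2), after a change on a null set. If $T_j$ is unbounded, some $f$ satisfying (2) has no spectral gap.

Section 2 has preliminaries. Theorems 3 and 4(a) are proved in section 3, and Theorem 1 in section 4. Section 5 gives the construction behind Theorem 2, Corollary 1 and Theorem 4(b). Earlier work is discussed in section 6.

## 2. Integrals along lines

For a line $\ell$, let $M_\ell(g)$ be the integral of $g$ along $\ell$. Put $m_\ell(A)=M_\ell(f1_A)$ and $m_\ell=M_\ell(f)$. The line through $x$ and $y$ is $L_{xy}$, abbreviated to $xy$ in subscripts.

Let $\sigma_x$ be the law of a random line through $x$. Let $d\ell$ be the measure on lines obtained by taking a uniformly distributed direction $v$, and then Lebesgue measure on $v^\perp$. For $g\ge0$ and $\Psi\ge0$, polar coordinates and Fubini's theorem give, respectively,
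$$\int\Psi(\ell)M_\ell(g)\,\sigma_x(d\ell)=\frac2{s_k}\int\frac{\Psi(L_{xy})\,g(y)}{\|x-y\|^{k-1}}\,dy,\tag{4}$$
$$\int g(x)\int\Psi(\ell)\,\sigma_x(d\ell)\,dx=\int M_\ell(g)\Psi(\ell)\,d\ell.\tag{5}$$

By (4), for every $x$ we have $m_{xy}>0$ for $\phi$-almost all $y$. By (5), for $\phi$-almost all $x$ we have $0<m_\ell<\infty$ for $\sigma_x$-almost all $\ell$. Put
$$q(x,y)=\frac{2}{s_k\|x-y\|^{k-1}m_{xy}}$$
when $x\ne y$ and $0<m_{xy}<\infty$, and $q=0$ otherwise. Then $q$ is symmetric, and positive $\phi\times\phi$-almost everywhere. By (4), $Q_x(dy)\ge q(x,y)\phi(dy)$ for all $x$, with equality for $\phi$-almost all $x$.

Write $\langle g,h\rangle=\int gh\,d\phi$. By (5),
$$\langle g,Qh\rangle=\int M_\ell(fg)M_\ell(fh)\,m_\ell^{-1}\,d\ell,$$
so $Q$ is self-adjoint on $L^2(\phi)$ with spectrum in $[0,1]$. Its Dirichlet form is
$$\mathcal E(g,h)=\langle g,h-Qh\rangle=\frac12\iint[g(x)-g(y)][h(x)-h(y)]\,Q_x(dy)\phi(dx).$$
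If $\bar g_\ell=M_\ell(fg)/m_\ell$, then also
$$\mathcal E(g,g)=\int M_\ell\big(f\,(g-\bar g_\ell)^2\big)\,d\ell.\tag{6}$$

**Lemma 1.** Let $g\ge0$ and $x\in R^k$.

(a) $(\int g^k\,dy)^{1/k}\le N(g)\le(\sup g)^{1-1/k}(\int g\,dy)^{1/k}$.

(b) $\int M_\ell(g)^k\,\sigma_x(d\ell)\le k2^kN(g)^k/s_k$.

(c) $|\{y:\|y-x\|\le D,\ M_{xy}(g)>t\}|\le(2DN(g)/t)^k$.

**Proof.** Write $g=\int_0^\infty1_{\{g>t\}}\,dt$. The two halves of (a) are the inequalities of Minkowski and Hölder. By Minkowski's inequality again, it is enough to prove (b) for $g=1_A$. A subset of the real line of measure $a$ has $\int|t|^{k-1}dt\ge(2/k)(a/2)^k$. So (4), applied to $1_A(y)\|y-x\|^{k-1}$, gives
$$\frac{2|A|}{s_k}\ge\frac2{k2^k}\int M_\ell(1_A)^k\,\sigma_x(d\ell),$$
which is (b). Claim (c) follows by Markov's inequality, since a ball of radius $D$ has volume $s_kD^k/k$. QED

## 3. Proof of Theorems 3 and 4(a)

**Proof of Theorem 3(a).** For $x\in K$, let $F_x=\{y\in K:m_{xy}>8DH\}$. By Lemma 1(c), $|F_x|\le(N(f)/4H)^k$. By Hölder's inequality and Lemma 1(a),
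$$\phi(F_x)\le N(f)\,|F_x|^{1-1/k}\le N(f)^k/(4H)^{k-1}=4^{1-k}\le1/4 .$$
For $\phi$-almost all $y\notin F_x$, we have $q(x,y)\ge1/(4s_kD^kH)$. If $x,x'\in K$, the complement of $F_x\cup F_{x'}$ has $\phi$-measure at least $1/2$. Hence
$$\|Q_x-Q_{x'}\|\le1-1/(8s_kD^kH).$$
The chain never leaves $K$, so each step contracts the variation distance between probabilities on $K$ by this factor. QED

**Proof of Theorem 3(b).** Write $f(x)=F(\|x\|)$, with $F=0$ beyond $r$. The integral $\int_0^\infty F$ is a constant multiple of $N(f)$, so it is infinite. Any line through $x$ has $m_\ell\ge2\int_{\|x\|}^\infty F$. The part of $m_\ell$ from outside the ball of radius $\epsilon$ is at most $2rF(\epsilon)$.

Thus, for each $\epsilon>0$, there is an $\epsilon'\in(0,\epsilon)$ such that $Q_x\{\|y\|>\epsilon\}\le\epsilon$ whenever $\|x\|\le\epsilon'$. Iterating $n$ times, $Q^n_x\{\|y\|>\epsilon\}\le n\epsilon$ for all sufficiently small $x$. But $\phi\{\|y\|>\epsilon\}\to1$ as $\epsilon\to0$. QED

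**Lemma 2.** Under the conditions of Theorem 4(a), if $\phi(B)\ge1/2$, then for every $A$,
$$\int\min\{m_\ell(A),m_\ell(B)\}\,d\ell\ge\frac{\phi(A)}{128\,s_kD^kH}.$$

**Proof.** Let $u=\phi(A)>0$ and $t=H(2/u)^{1/(k-1)}$. Discard the high parts of the two sets:
$$A_0=A\cap\{0<f<t\},\qquad B_0=B\cap\{0<f<4H\}.$$
Then $\phi(A_0)\ge u/2$, $\phi(B_0)\ge1/4$, and $m_\ell(B_0)\le4DH$. By Lemma 1(a), $N(f1_{A_0})^k\le t^{k-1}u=2H^{k-1}$.

Let $\Psi$ be the indicator of the lines with $m_\ell(A_0)\le16DH$. For $x\in A_0$, Lemma 1(c) shows that $\{y\in B_0:\Psi(L_{xy})=0\}$ has Lebesgue measure at most $2\cdot8^{-k}/H$. Its $\phi$-measure is therefore at most $1/8$. By (5) and (4), the integral in the lemma is at least
$$\int\frac{m_\ell(A_0)m_\ell(B_0)\Psi(\ell)}{16DH}\,d\ell\ \ge\ \frac1{16DH}\cdot\frac2{s_kD^{k-1}}\cdot\frac u2\cdot\frac18 .$$
QED

**Proof of Theorem 4(a).** Suppose first that $g\ge0$ is in $L^2(\phi)$, and $B=\{g=0\}$ has $\phi(B)\ge1/2$. On almost every line with $m_\ell>0$,
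$$\begin{aligned}
M_\ell\big(f(g-\bar g_\ell)^2\big)&\ge\bar g_\ell^{\,2}\,m_\ell(B)+\tfrac14M_\ell\big(fg^21_{\{g>2\bar g_\ell\}}\big)\\
&\ge\tfrac14\int_0^\infty\min\big\{m_\ell\{g^2>s\},\,m_\ell(B)\big\}\,ds .
\end{aligned}$$
For the second inequality, split the integral at $s=4\bar g_\ell^{\,2}$. By (6) and Lemma 2,
$$\mathcal E(g,g)\ge\langle g,g\rangle/(512\,s_kD^kH).$$

Now let $h\in L^2(\phi)$ have median $a$, and apply this to $(h-a)^+$ and $(h-a)^-$. Their Dirichlet forms add up to at most $\mathcal E(h,h)$. Their squared norms add up to at least the variance of $h$. QED

**Remark.** For fixed $k$, the order $1/H$ in Theorems 3(a) and 4(a) is correct. Take $f$ uniform on $([0,1]\cup[2,3])\times[0,a]^{k-1}$, with $a$ small. Then $H$ and the expected time to change boxes are of order $a^{1-k}$.

## 4. Proof of Theorem 1

Assume (1) and (2). In this section, $c$ and $C$ are positive finite constants that depend only on $k$, $r_{10}$ and $\lambda_{10}$. They may change from line to line. Let
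$$G_j=\{x:\|x\|\le r_j,\ f(x)\le\lambda_j\},\qquad G_0=\emptyset,\qquad Z=G_{10},\qquad b=2r_{10}\lambda_{10}.$$
The $G_j$ increase, $\phi(G_j^c)\le2^{-j}$, and $m_\ell(Z)\le b$ for every line. The set $Z$ plays the role of the bulk.

### Escaping from a set

The average weight of $A$ on the lines from $x$ to the bulk is measured by
$$U_A(x)=\int_Zm_{xz}(A)\,\phi(dz).$$

**Lemma 3.**

(a) If $A\subset G_i$, then for all $x$,
$$U_A(x)\le C\phi(A)+Cw_i\,\big(2^i\phi(A)\big)^{1/k}\,1_{\{\|x\|\le2r_i\}}.$$

(b) For any $A$ and $B$, $\ \int_AU_B\,d\phi\le C\phi(A)\phi(B)+C\int_BU_A\,d\phi$.

**Proof.** Let $\mu_\ell(x)$ be the integral along $\ell$ of $z\to f(z)1_Z(z)\|z-x\|^{k-1}$. Then $\mu_\ell(x)\le b(\|x\|+r_{10})^{k-1}$. By (4),
$$\int_Z\Psi(L_{xz})\,\phi(dz)=\frac{s_k}2\int\Psi(\ell)\,\mu_\ell(x)\,\sigma_x(d\ell).\tag{7}$$
Take $\Psi(\ell)=m_\ell(A)$ and use (4) once more:
$$U_A(x)=\int_A\kappa(x,y)\,\phi(dy),\qquad\text{where }\kappa(x,y)=\mu_{xy}(x)/\|x-y\|^{k-1}.$$

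If $\|x\|>2r_i$ and $y\in G_i$, then $\|x-y\|\ge\|x\|/2\ge1$, so $\kappa(x,y)\le C$. If $\|x\|\le2r_i$, then Jensen's inequality, (7) and Lemma 1 give
$$U_A(x)^k\le Cr_i^{k-1}\int m_\ell(A)^k\,\sigma_x(d\ell)\le C(r_i\lambda_i)^{k-1}\phi(A)=Cw_i^k\,2^i\phi(A).$$
This proves (a). Since $\|z-x\|\le\|z-y\|+\|x-y\|$, we have $\kappa(x,y)\le2^{k-1}[b+\kappa(y,x)]$. Integrating gives (b). QED

Fix a time scale $\tau>0$, and put
$$\eta=4\rho(\tau),\qquad\Gamma(u)=u\log^+(u/\eta)\quad\text{for }0\le u\le1,$$
with $\Gamma(0)=0$. The function $\Gamma$ is convex, and $\Gamma(u)/u$ is nondecreasing. Since $\rho(\tau)\ge e^{-\tau}/2$, we have $\Gamma(1)\le\tau$.

The next lemma is the geometric heart of the proof. Starting in a set $A$, the chain either jumps clear of a set exponentially larger than $A$, or has a fair chance of landing in the bulk.

**Lemma 4.** Let $\theta\ge1$. Suppose $\phi(A)=u$, $\phi(A')\le e^{2\theta}u$ and $\phi(B)\ge1/2$. Then
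$$\int_A\big[Q_x(R^k-A')+\theta\,Q_x(B)\big]\,\phi(dx)\ge c\,\Gamma(u)/\tau .$$

**Proof.** We may assume $u>0$. Let $j$ be the least positive integer with $2^{-j}\le u/2$, so $2^ju\le4$. Put
$$A_0=A\cap G_j,\qquad B_0=B\cap Z,\qquad T^*=\max_{i\le j}T_i .$$
Then $\phi(A_0)\ge u/2$ and $\phi(B_0)\ge1/4$.

*Step 1.* We claim that
$$\int_{A_0}(1+\|x\|)^{k-1}U_{A'}(x)\,\phi(dx)\le C\theta uT^*.\tag{8}$$
The function $U_A$ is additive in $A$, so we can split $A'$ into pieces. The piece outside $G_j$ may have very high density, but it has little mass. By Lemma 3(b), and then Lemma 3(a) applied to $A_0$,
$$\int_{A_0}U_{G_j^c}\,d\phi\le C2^{-j}(u+w_j)\le Cu(1+w_j).$$
Since $1+\|x\|\le2r_j$ on $A_0$, this piece contributes at most $CuT_j$ to (8).

The other pieces are $A_i=A'\cap(G_i-G_{i-1})$, for $1\le i\le j$. They satisfy
$$2^i\phi(A_i)\le\min\{2,\ 4e^{2\theta}2^{i-j}\}.$$
For $x\in A_0$, Lemma 3(a) gives
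$$(1+\|x\|)^{k-1}U_{A_i}(x)\le Cr_j^{k-1}\phi(A_i)+Cr_i^{k-1}w_i\min\{2,\ 4e^{2\theta}2^{i-j}\}^{1/k}.$$
The minima, raised to the power $1/k$, have sum at most $C\theta$. So the sum of the right side over $i$ is at most $C\theta T^*$. This proves (8).

*Step 2.* On a line with $0<m_\ell<\infty$, let $y=m_\ell-m_\ell(A')\ge0$. Since $m_\ell(B_0)\le b$,
$$\frac{y+\theta m_\ell(B)}{m_\ell}\ge\frac{y+\theta m_\ell(B_0)}{y+m_\ell(A')+\theta b}\ge\frac{m_\ell(B_0)}{b+m_\ell(A')/\theta}.$$
By (4), the integral in the lemma is at least
$$\frac2{s_k}\int_{A_0}\int_{B_0}\frac{\phi(dz)\phi(dx)}{W(x,z)},\qquad\text{where }W(x,z)=\|x-z\|^{k-1}\big[b+m_{xz}(A')/\theta\big].$$
For $z\in Z$, we have $\|x-z\|\le C(1+\|x\|)$. So (8) shows that the integral of $W$ over $A_0\times B_0$ is at most $CuT^*$. By the Cauchy–Schwarz inequality, the integral of $1/W$ is at least
$$\big[\phi(A_0)\phi(B_0)\big]^2/(CuT^*)\ge cu/T^* .$$

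*Step 3.* We have $T^*=T_i$ for some $i\le j$. Hence $\rho(\tau)\ge2^{-i}e^{-\tau/T^*}\ge(u/4)e^{-\tau/T^*}$. That is, $\tau/T^*\ge\log(u/\eta)$, and $u/T^*\ge\Gamma(u)/\tau$. QED

### A functional inequality

**Proposition 1.** There is a constant $C_1$, depending only on $k$, $r_{10}$ and $\lambda_{10}$, with the following property. Let $p\ge2$, $0\le g\le1$, and $a\ge0$, with $\phi\{g\le a\}\ge1/2$. Put
$$u(s)=\phi\{g^p>s\},\qquad\mathcal I=\int_0^1\Gamma(u(s))\,ds .$$
Then
$$\mathcal I\le C_1\tau\sqrt p\ \mathcal E(g,g^{p-1})+2(ea)^p\,\Gamma(1).$$

**Proof.** Let $\theta=\sqrt p$. If $1\le v\le p$ and $g(y)^p\le e^{-v}g(x)^p$, then
$$[g(x)-g(y)][g(x)^{p-1}-g(y)^{p-1}]\ge(1-e^{-v/p})(1-e^{-1/2})\,g(x)^p\ge\frac v{5p}\,g(x)^p .$$
The form $\mathcal E(g,g^{p-1})$ is the integral of the left side over $\{g(y)<g(x)\}$. Use the bound with $v=\theta$ and with $v=p$, and average. Then write $g(x)^p=\int_0^11_{\{g(x)^p>s\}}\,ds$, to get
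$$10\,\theta\,\mathcal E(g,g^{p-1})\ge\int_0^1\int_{\{g^p>s\}}\Big[Q_x\{g^p\le e^{-\theta}s\}+\theta\,Q_x\{g^p\le e^{-p}s\}\Big]\phi(dx)\,ds.\tag{9}$$

Call $s$ *regular* if $u(e^{-\theta}s)\le e^{2\theta}u(s)$. If $s$ is regular and $s\ge(ea)^p$, Lemma 4 applies with
$$A=\{g^p>s\},\qquad A'=\{g^p>e^{-\theta}s\},\qquad B=\{g^p\le e^{-p}s\}\supset\{g\le a\}.$$
The inner integral in (9) is then at least $c\,\Gamma(u(s))/\tau$. So these $s$ contribute at most $C\tau\theta\,\mathcal E(g,g^{p-1})$ to $\mathcal I$.

The $s<(ea)^p$ contribute at most $(ea)^p\Gamma(1)$.

If $s$ is not regular, then $\Gamma(u(s))\le e^{-2\theta}\Gamma(u(e^{-\theta}s))$. By a change of variables, such $s$ contribute at most $e^{-\theta}\mathcal I\le\mathcal I/2$. Add the three contributions and rearrange. QED

### Splitting the kernel

**Lemma 5.** There are a set $S$, a constant $\epsilon>0$ depending only on $k,r_{10},\lambda_{10}$, and a kernel $J\le Q/2$, such that

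(a) $J$ has a symmetric density with respect to $\phi$, bounded by $(\epsilon/2)1_S(x)1_S(y)$;

(b) $\phi(S)\ge9/10$ and $J1\ge0.4\,\epsilon1_S$;

(c) $\langle1_A,J1_A\rangle\ge\epsilon/20$ whenever $\phi(A)\ge1/2$.

**Proof.** By Lemma 3,
$$\int_Z\int_Zm_{xz}\,\phi(dz)\phi(dx)=\int_ZU_{R^k}\,d\phi\le C+C\int U_Z\,d\phi\le C .$$
The complement of $Z\times Z$ has $\phi\times\phi$-measure at most $2^{-9}$. By Markov's inequality, there is an $\epsilon$ with $(\phi\times\phi)\{q<\epsilon\}\le1/100$.

Let $S$ consist of the $x$ with $\phi\{y:q(x,y)<\epsilon\}\le1/10$. Then $\phi(S)\ge9/10$. Give $J$ the density $\epsilon/2$ on $(S\times S)\cap\{q\ge\epsilon\}$, and 0 elsewhere. Claims (a) and (b) are clear. In (c), $\phi(A\cap S)\ge0.4$, so the inner product is at least $(\epsilon/2)(0.16-0.01)$. QED

Let $P=Q-J$. This kernel is self-adjoint, $Q/2\le P\le Q$, and $1-P1=J1$.

### Decay in continuous time

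We study $h_t=e^{-t\Delta}h_0$ in two cases at once:

(I) $\Delta=\mathrm{Id}-Q$, and $h_0=\psi-\int\psi\,d\phi$ for some $\psi$ with $0\le\psi\le1$;

(II) $\Delta=\mathrm{Id}-P$, and $h_0=1$.

In case (I), $h_t$ has mean 0 and takes values in an interval of length 1. In case (II), $0\le h_t\le1$. In both cases, the norms of $h_t$ in $L^1(\phi)$ and $L^2(\phi)$ are nonincreasing. Let $V(t)$ be the supremum of $\langle h_t,h_t\rangle$ over both cases and all $\psi$.

**Proposition 2.** $V(t)\le C\rho(ct)$ for all $t>0$.

**Proof.** It is enough to show that $V(C\tau)\le C\eta$ for every $\tau>0$. As $V\le1$, we may assume that $\eta$ is below a small absolute constant. Steps 1 and 2 give a crude bound, and Step 3 sharpens it.

*Step 1. There is a time $t_1=C\tau$ with $V(t_1)\le(2\eta)^{3/4}$.* Write $h=h_t$ and $v=\langle h,h\rangle$, and let $a$ be a median of $h$. We claim that
$$\Gamma(v/2)\le C\tau\langle h,\Delta h\rangle.\tag{10}$$
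Use Proposition 1 with $p=2$, noting that $\mathcal I\ge\Gamma(\langle g,g\rangle)$ by Jensen's inequality.

In case (I), let $g$ be whichever of $(h-a)^\pm$ has the larger norm. Then $\langle g,g\rangle\ge v/2$ and $\mathcal E(g,g)\le\mathcal E(h,h)$. Also $\phi\{g\le0\}\ge1/2$, so the last term in Proposition 1 vanishes.

In case (II), take $g=h$. The last term is at most $2e^2a^2\tau$. By Lemma 5(c),
$$\langle h,\Delta h\rangle=\mathcal E(h,h)+\langle h,Jh\rangle\ge\mathcal E(h,h)+\epsilon a^2/20 .$$

So (10) holds in both cases. Since $v'=-2\langle h,\Delta h\rangle$, it follows that $v'\le-(c/\tau)\,v\log^+(v/2\eta)$. Therefore
$$\log^+(v(t)/2\eta)\le e^{-ct/\tau}\log(1/2\eta).$$
Choose $t_1$ so that the exponential factor is $1/4$.

*Step 2. For $t\ge2t_1$, the median of $|h_t|$ is negligible.* First, $\int|h_{2t}|\,d\phi\le2V(t)$. In case (II), this integral equals $\langle h_t,h_t\rangle$. In case (I), let $\psi'$ be the indicator of $\{h_{2t}>0\}$. The integral equals $2\langle e^{-t\Delta}(\psi'-\int\psi'd\phi),\,h_t\rangle$, and Cauchy–Schwarz applies.

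Hence $\int|h_t|\,d\phi\le4\eta^{3/4}$ for $t\ge2t_1$. So $\phi\{|h_t|\le a\}\ge1/2$ with $a=8\eta^{3/4}$. Because $\eta$ is small, $(ea)^p\Gamma(1)\le\eta$ for all $p\ge2$. Proposition 1, applied to $g=|h_t|$, now reads
$$\mathcal I\le C_1\tau\sqrt p\ \mathcal E(g,g^{p-1})+2\eta\qquad\text{for }t\ge2t_1,\ p\ge2.\tag{11}$$

*Step 3. Let the exponent fall from $\infty$ to 2.* For $0<t\le t_2=2\sqrt2\,C_1\tau$, put
$$p=p(t)=(4C_1\tau/t)^2,\qquad h=h_{2t_1+t},\qquad g=|h|,\qquad F(t)=\int g^p\,d\phi .$$
The map $t\to h_t$ is smooth in the supremum norm, and $(y,p)\to|y|^p$ is continuously differentiable for $p>1$. So we can differentiate under the integral:
$$tF'(t)=2\int g^p\log(1/g^p)\,d\phi-tp\,\langle g^{p-1}\operatorname{sgn}h,\ \Delta h\rangle.\tag{12}$$

Both $|Qh|$ and $|Ph|$ are at most $Qg$, so the inner product is at least $\mathcal E(g,g^{p-1})$. Since $tp=4C_1\tau\sqrt p$, inequality (11) shows that the term subtracted in (12) is at least $4\mathcal I-8\eta$.

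For the first term, observe that for $0<s<1$ and $0\le u\le1$,
$$u\log(1/s)\le2\Gamma(u)+\eta s^{-1/2}\log(1/s).$$
Indeed, the first summand suffices when $u\ge\eta s^{-1/2}$, and the second suffices otherwise. Thus
$$\int g^p\log(1/g^p)\,d\phi=\int_0^1u(s)\,[\log(1/s)-1]\,ds\le2\mathcal I+4\eta-F .$$

The terms in $\mathcal I$ cancel in (12), leaving $tF'\le16\eta-2F$. That is, $(t^2F)'\le16\eta t$. As $0\le F\le1$, we may integrate from 0 to get $F\le8\eta$. Finally, $p(t_2)=2$, so $V(2t_1+t_2)\le8\eta$. QED

### Completing the proof

Let $e_n=\langle1,P^n1\rangle$. This sequence is positive and nonincreasing. In case (II), $\langle h_{n/4},h_{n/4}\rangle$ is the expectation of $e_Y$, where $Y$ is Poisson with mean $n/2$. Since $Y\le n$ with probability at least $1/2$,
$$e_n\le2V(n/4).\tag{13}$$

Next, let $h_0$ be as in case (I), and let $0\le\psi'\le1$. The spectrum of $Q$ is in $[0,1]$, where $z^n\le e^{-n(1-z)}$. Centering $\psi'$ and using Cauchy–Schwarz, we get $|\langle\psi',Q^nh_0\rangle|\le V(n/2)$. By Lemma 5(a,b), at every point,
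$$|JQ^nh_0|\le\tfrac\epsilon2V(n/2)\,1_S\le\tfrac54V(n/2)\,J1 .$$

Now use the identities
$$Q^{2n}=P^nQ^n+\sum_{i=0}^{n-1}P^iJQ^{2n-1-i},\qquad\sum_{i=0}^{n-1}P^iJ1=1-P^n1\le1 .$$
Apply the first to $h_0$, and take the supremum over $\psi$. For every $x$,
$$\|Q_x^{2n}-\phi\|\le P^n1(x)+\tfrac54V(n/2).\tag{14}$$
The distance $\|Q_x^n-\phi\|$ is nonincreasing in $n$. So Theorem 1(a) follows from (13), (14) and Proposition 2.

For (b), note that $\langle J1,P^n1\rangle=e_n-e_{n+1}$. The left side is nonincreasing in $n$, so $n\langle J1,P^{2n}1\rangle\le e_n$. Hence
$$\langle PJ1,P^{2n}1\rangle=\langle J1,P^{2n+1}1\rangle\le e_n/n .$$
Divide by $e_n$ and sum over $n=1,2,4,8,\ldots$. The sum is finite. Moreover, $PJ1\ge0.2\,\epsilon\,Q1_S>0$ almost everywhere with respect to $\phi$.

So, for $\phi$-almost all $x$, we have $P^{2n}1(x)\le e_n$ whenever $n$ is a sufficiently large power of 2. By monotonicity and (13), $P^n1(x)\le2V(n/16)$ for all sufficiently large $n$. Substitute this in (14) and use Proposition 2. This completes the proof of Theorem 1.

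## 5. The Needle Construction

Fix the sequences $r_j$ and $\lambda_j$. In this section, $c$ and $C$ depend only on $k$. We will string thin boxes along the first coordinate axis, so that each sees the others end-on.

Write $x=(x_1,x')$ with $x'\in R^{k-1}$. The *slope* of $L_{xy}$ is the vector $(y'-x')/(y_1-x_1)$. The slope of a random line has a bounded, positive density on $R^{k-1}$. Let $c_0>0$ be the chance that some coordinate of the slope exceeds 16 in absolute value. Choose $\epsilon=\epsilon(k)>0$ so that
$$\epsilon^k\le c_0/2,\qquad\epsilon\,2^{-j/k}\le\frac1{4(j+1)(j+2)}\quad\text{for all }j\ge1.$$

Put $r_0=a_0=1$ and $B_0=[-1,0]\times[-\frac12,\frac12]^{k-1}$. For $j\ge1$, put
$$a_j=\epsilon\,(2^jr_j\lambda_j)^{-1/k},\qquad z_j=\frac j{2(j+1)},$$
$$B_j=[r_jz_j,\ r_j(z_j+a_j)]\times[-a_j/2,\ a_j/2]^{k-1}.$$
The $a_j$ decrease, and $a_j\le(z_{j+1}-z_j)/2$ for $j\ge1$. So the boxes are disjoint. For $i<j$, the gap between $B_i$ and $B_j$ along the axis is at least
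$$\frac{r_j}{4(i+2)^2}.\tag{15}$$

Let $f=\lambda_j$ on $B_j$ for $j\ge1$. This box has mass $u_j=\epsilon^k2^{-j}$. Let $f=u_0=1-\epsilon^k$ on $B_0$, and $f=0$ elsewhere. For $j\ge1$, the boxes $B_0,\ldots,B_j$ lie in the ball of radius $r_j$, and $f\le\lambda_j$ on them. So (1) and (2) hold.

**Lemma 6.** Let $j\ge1$.

(a) $Q_x(B_j)\ge c_0$ for all $x\in B_j$.

(b) The flow $\Phi_j=\int_{B_j}Q_x(B_j^c)\,\phi(dx)$ is at most $Cu_j/T_j$.

**Proof.** Let $i\ne j$ be any two indices, and put $l=\min(i,j)$ and $r=\max(r_i,r_j)$. By (15), the gap between $B_i$ and $B_j$ is at least $d=r/(4(l+2)^2)$. Fix $x\in B_j$, and let $y$ range over $B_i$.

Each coordinate of the slope of $L_{xy}$ is at most $a_l/d\le16$ in absolute value. A steeper line through $x$ therefore misses all the other boxes. This proves (a).

As $y$ varies, each coordinate of the slope varies by at most
$$a_i/d+r_ia_i/d^2\le C(l+2)^4a_i/r .$$
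Hence $Q_x(B_i)\le C(l+2)^{4k}(a_i/r)^{k-1}$. The flow from $B_j$ to $B_i$ equals the flow from $B_i$ to $B_j$, so it is at most
$$C(i+2)^{4k}\,r_j^{1-k}\min\{u_ja_i^{k-1},\ u_ia_j^{k-1}\}.$$
Both $a_i$ and $u_i$ decay at least geometrically, at rates depending only on $k$. Summing over $i$ gives $\Phi_j\le Cr_j^{1-k}\min\{u_j,a_j^{k-1}\}$. Since $u_j/a_j^{k-1}=\epsilon w_j$, claim (b) follows. QED

**Proof of Theorem 2.** Let $h=1_{B_j}-u_j$, and $\zeta=\langle h,Qh\rangle/\langle h,h\rangle$. Recall that $u_j\le c_0/2\le1/2$. By Lemma 6(a), $\zeta\ge c_0/2$. By Lemma 6(b),
$$\zeta=1-\frac{\Phi_j}{u_j(1-u_j)}\ge1-\frac C{T_j}.\tag{16}$$
Together, these give $\zeta\ge e^{-C/T_j}$ with a new $C$. Apply Jensen's inequality to the spectral measure of $h$, which lives on $[0,1]$:
$$\beta_n\ge\int_{B_j}[Q_x^n(B_j)-u_j]\,\phi(dx)=\langle h,Q^nh\rangle\ge u_j(1-u_j)\,\zeta^n\ge c\,2^{-j}e^{-Cn/T_j}.$$
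Take the supremum over $j$. QED

**Proof of Theorem 4(b).** If $T_j$ is bounded, then $r_j$ is bounded and $\lambda_j=O(2^{j/(k-1)})$. By (2), $f$ vanishes almost everywhere off a ball, and $\phi\{f\ge t\}=O(t^{1-k})$. If $T_j$ is unbounded, (16) shows that the density just constructed has no spectral gap. QED

**Proof of Corollary 1.** The hypotheses amount to (2), with $r_j$ and $\lambda_j$ sufficiently large constant multiples of $2^{j/\alpha}$ and $2^{j/(p-1)}$. Then $T_j$ is of exact order $2^{j/\gamma}$, and $\rho(t)$ is of exact order $t^{-\gamma}$. Theorems 1 and 2 give everything but the last assertion.

For that, take the needle density. Suppose $n^\gamma\|Q_x^n-\phi\|\to0$ on a set of positive $\phi$-measure. By Egorov's theorem, the convergence is uniform on a subset $A$ of some $B_i$, with $\phi(A)>0$. The stationary chain enters $B_j$ at a given step with probability $\Phi_j$. So, for $j>i$,
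$$\int_AQ_x^n(B_j)\,\phi(dx)\le n\Phi_j\le Cnu_j/T_j .$$
Take the least $j>i$ with $T_j\ge2Cn/\phi(A)$. The average of $\|Q_x^n-\phi\|$ over $A$ is then at least $u_j/2$, which is of order $n^{-\gamma}$. This is a contradiction. QED

**Remarks.**

(i) Suppose $f\in L^p$ with $p>k$, and $\phi\{\|x\|>r\}=O(\exp(-r^\alpha))$ with $0<\alpha<\infty$. We can take $r_j$ of order $j^{1/\alpha}$, with $w_j$ bounded. Then $\log(1/\rho(n))$ is of order $n^{\alpha/(\alpha+k-1)}$. By Theorem 2, this power of $n$ cannot be improved for the class.

(ii) Theorem 2 is about the worst density satisfying (2). A particular density may converge much faster than Theorem 1 guarantees.

The final example shows why Theorem 1(b) is restricted to points where $f>0$.

**Example 1.** Let $\epsilon_n>0$ tend to 0, and let $\omega$ be any positive nonincreasing function. There is a bounded density, vanishing on the unit ball, such that $\phi\{\|x\|>r\}\le\omega(r)$ for all large $r$, while
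$$\limsup_n\|Q_x^n-\phi\|/\epsilon_n=\infty\qquad\text{whenever }\|x\|\le1 .$$

**Construction.** Take disjoint open caps $\Omega_0,\Omega_1,\ldots$ in an open hemisphere of the unit sphere. Let $\Sigma_i\subset\Omega_i$ be a smaller closed cap, with normalized area $\pi_i>0$. For $i\ge1$, choose $n_i\uparrow\infty$ with $\epsilon_{n_i}\le\pi_i/i$. Let
$$D_i=\{tv:v\in\Sigma_i,\ R_i\le t\le2R_i\}.$$
Choose the radii in turn, with $R_0>1$ and $R_i\ge4R_{i-1}$, so large that the following hold.

(a) For $\|x\|\le1$, all directions from $x$ to $D_i$ lie in $\Omega_i$, and a random line through $x$ cuts $D_i$ in positive length with probability at least $\pi_i$.

(b) For $i\ge1$ and $\|y\|\ge R_i$, a random line through $y$ meets the ball of radius $2R_{i-1}$ with probability at most $1/(2n_i)$.

Let $f$ be a positive constant on each $D_i$, and 0 elsewhere. By (a), a line through a point $x$ of the unit ball meets at most one $D_i$. So $Q_x(D_i)\ge\pi_i$, whatever the constants are. Put $A_i=\bigcup_{l\ge i}D_l$. By (b), $Q_x^{n_i}(A_i)\ge\pi_i/2$.

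Now choose the constants so that $f$ is a bounded density with $\phi(A_i)\le\min\{\pi_i/4,\ \omega(2R_i)\}$ for $i\ge1$. The tail bound holds for $r\ge2R_0$, and $\|Q_x^{n_i}-\phi\|\ge\pi_i/4\ge i\epsilon_{n_i}/4$.

## 6. Literature Review

Hit and run goes back to Turchin (1971) and Smith (1984). Bélisle, Romeijn and Smith (1993) prove convergence for bounded densities on bounded regions, under regularity conditions. The closest work to ours is Diaconis and Freedman (1998). Their Theorem 2 gives convergence for every density, and our Theorems 1 and 2 supply the rate. The proof of their Theorem 3 gives the contraction factor $1-2/(s_kD^k\sup f)$. Our Theorem 3 replaces $\sup f$ by $H$, at the cost of a factor 16.

Their Saturn construction shows that unbounded support permits arbitrarily slow convergence. Bélisle (2000) shows the same for unbounded densities on a compact set, using small disks placed along a line. Section 5 develops that idea, with needles in place of disks. We know of no earlier rate that covers all densities, and no earlier identification of the thresholds in Theorems 3 and 4.

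Most later work assumes convexity or log-concavity and studies the dependence on dimension. See Lovász (1999), Lovász and Vempala (2006), Ascolani, Lavenant and Zanella (2024), Bou-Rabee, Eberle and Oberdörster (2024), Chen and Eldan (2026), Kook and Vempala (2026), and Zhang (2026). For such targets, those bounds are far better than ours. Abbasi-Yadkori et al. (2016) treat measure-preserving bi-Lipschitz images of convex sets. Brešar and Mijatović (2026) handle heavy tails by transforming the target before sampling. Our results concern the original process and make no assumption on shape.

Several of our tools are borrowed.

- The density $q$ appears in Lemma 6 of Diaconis and Freedman (1998). Positivity of $Q$ is due to Rudolf and Ullrich (2013).
- Lemma 1 is an elementary relative of the Lorentz-space bounds for Riesz potentials in O'Neil (1963).
- Passing from sets to functions by slicing at level sets follows Maz'ya (1985).
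- Lemma 5 is a form of the splitting method of Athreya and Ney (1978).
- Step 1 of Proposition 2 is an argument of weak Poincaré type; see Röckner and Wang (2001) and Andrieu et al. (2022).
- The moving exponent in Step 3 is the device of Gross (1975), although here the exponent decreases.

Bounds based only on a spectral profile, as in Goel, Montenegro and Tetali (2006), can lose an iterated logarithm (Kozma, 2007). The factor $\sqrt p$ in Proposition 1, which comes from the long jumps in Lemma 4, is what lets us avoid such a loss.
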